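# A Complete Class of Expert Calibrators for Online Optimization with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In online convex optimization with squared switching costs, an expert calibrator turns untrusted machine learning (ML) predictions into actions with a guarantee. The guarantee is a curve that gives the worst-case performance at each level of prediction error. The calibrator MLA-ROBD of Li, Yang and Ren fixes its trust in the predictions in advance, and one might expect better curves from a calibrator that adapts its trust or is itself learned. We show that for normalized $L$-constrained regret there are none. For every calibrator, including randomized and history-dependent ones, there is a single trust parameter with which MLA-ROBD is at least as good *at all error levels simultaneously*. This determines all achievable regret curves in closed form. For the competitive ratio, the same holds up to a factor of at most $3/2$ on the excess over 1, and the factor tends to 1 for nearly consistent calibrators. We also determine all achievable regret curves when predictions arrive early. Receiving each prediction one step ahead strictly enlarges this set, while receiving the whole predicted trajectory adds nothing further.

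## 1 Introduction

A datacenter that follows a demand response signal pays both for missing the signal and for changing its load. Online convex optimization with switching costs models such problems. When hitting costs are strongly convex and switching costs are quadratic, regularized online balanced descent (R-OBD) attains the optimal competitive ratio without predictions [2].

Li, Yang and Ren [1] added ML predictions of the optimal actions to R-OBD. Their calibrator, MLA-ROBD, penalizes the distance to the current prediction with a weight $\theta$, called the trust parameter. They bound its competitive ratio and its regret in terms of the prediction error, and they train the ML model through it. The predictor is learned, but the calibrator is a hand-designed rule whose trust never changes during an episode.

This leads to a question. *Which error-dependent guarantees are lost by fixing the calibrator in this way?* Another calibrator could test predictions against the costs it has seen, discard outliers, or tune its trust online. It might then be nearly as good as a trusting rule at small errors and nearly as good as a cautious rule at large errors. A lower bound at each separate error level cannot settle the question, because the same calibrator must serve all levels. Comparing only perfect and arbitrarily bad predictions, as in [3], leaves the rest of the curve undetermined.

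In this paper, we compare entire curves. Let $m$ be the strong convexity parameter, $\beta/2$ the largest eigenvalue of the switching matrix, and $\rho$ the normalized prediction error. We prove that a function of $\rho$ is an achievable bound on the normalized regret if and only if, for some single $\theta\in[0,\infty]$, it lies everywhere above

$$
r_\theta(\rho)=\frac{\bigl(1+\theta\sqrt{\beta\rho/2}\bigr)^2}{m/\beta+2\theta}.
$$

The function $r_\theta$ is exactly the curve of MLA-ROBD with trust $\theta$. In the language of decision theory [4], these rules form a *minimal complete class*: every calibrator is dominated by one of them, and none of them is redundant.

We then give two extensions. For the competitive ratio, we sharpen the bound of [1] and prove domination up to a factor of at most $3/2$. For calibrators that see future predictions, we find a second complete class whose members look only one prediction ahead. All lower bounds hold on the real line and against randomized calibrators. They also hold at a fixed horizon, with an exponentially small loss.

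## 2 Problem Formulation

An instance consists of a horizon $T$, an initial action $x_0\in\mathcal X$, hitting costs $f_1,\dots,f_T$, and predictions $\tilde x_1,\dots,\tilde x_T\in\mathcal X$. At step $t$, the agent sees $f_t$ and $\tilde x_t$ and chooses $x_t\in\mathcal X$. Its total cost is

$$
\mathrm{cost}(x)=\sum_{t=1}^T\bigl[f_t(x_t)+c(x_t,x_{t-1})\bigr],\qquad c(x,x')=(x-x')^\top Q(x-x').
$$

A *calibrator* $A$ is any online algorithm for this problem. It may randomize, use the full history, and know $T$ and all model parameters. The instance is fixed in advance, and $\mathrm{cost}(A)$ denotes the expected cost.

**Assumptions.** The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex with non-empty interior. Each $f_t:\mathcal X\to[0,\infty)$ is continuous and $m$-strongly convex, with $m>0$. The matrix $Q$ is symmetric and positive definite, with smallest eigenvalue $\alpha/2$ and largest eigenvalue $\beta/2$. Throughout, we write

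$$
\kappa=m/\beta,\qquad e=\sqrt{\beta\rho/2}.
$$

**Performance metrics.** We use the two oracles of [1]. The offline optimum $x^*$ minimizes the total cost. The $L$-constrained optimum $x^L$ minimizes it subject to $\sum_t c(x_t,x_{t-1})\le L$. Both are unique by strong convexity.

**Definition 1 (Regret curve).** For $\rho\ge0$, $\mathrm{Reg}_\rho(A)$ is the supremum of

$$
\frac{\mathrm{cost}(A)-\mathrm{cost}(x^L)}{L}
$$

over all $L>0$ and all instances with $\sum_t\|\tilde x_t-x_t^L\|^2\le\rho L$.

**Definition 2 (Competitive ratio curve).** For $\rho\ge0$, $\mathrm{CR}_\rho(A)$ is the supremum of $\mathrm{cost}(A)/\mathrm{cost}(x^*)$ over all instances with $\mathrm{cost}(x^*)>0$ and $\sum_t\|\tilde x_t-x_t^*\|^2\le\rho\,\mathrm{cost}(x^*)$.

In [1], the predictions in these definitions are called $(L,\rho L)$-constrained and $\rho$-accurate, respectively. Dividing by $L$ makes the regret scale-free, like the competitive ratio. A superscript $T$ restricts either supremum to instances of horizon $T$.

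Both $\mathrm{Reg}_\rho$ and $\mathrm{CR}_\rho-1$ are non-decreasing in $\rho$. They are also non-negative, as one sees by taking $\tilde x=x^*$ and a large $L$.

## 3 A Calibrator with Fixed Trust

We begin with a sharper analysis of MLA-ROBD, which supplies the curves used in the rest of the paper.

### 3.1 The Calibrator and Its Guarantees

Let $v_t$ be the minimizer of $f_t$. With the weights $(\lambda_1,\lambda_2,\lambda_3)=(1,\lambda,\theta)$, MLA-ROBD [1] chooses

$$
x_t=\arg\min_{x\in\mathcal X}\ f_t(x)+c(x,x_{t-1})+\lambda\,c(x,v_t)+\theta\,c(x,\tilde x_t). \tag{1}
$$

We write $R_\theta$ for this rule with $\lambda=0$. We write $\bar R_\theta$ for the rule in which $\lambda\ge0$ solves $\lambda(\kappa+\lambda+\theta)=\kappa$, which is the tuning of [1] when $\alpha=\beta$. Both $R_\infty$ and $\bar R_\infty$ denote the rule $x_t=\tilde x_t$.

**Theorem 3.1.** *For all $\theta\in[0,\infty)$ and $\rho\ge0$,*

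$$
\mathrm{Reg}_\rho(R_\theta)\le r_\theta(\rho):=\frac{(1+\theta e)^2}{\kappa+2\theta},
\qquad
\mathrm{CR}_\rho(\bar R_\theta)\le1+\frac{\bigl(\sqrt{1+\lambda^2/\kappa}+\theta e\bigr)^2}{\kappa+2\lambda+2\theta}.
$$

The proof is in Appendix A. It is pathwise, so it also covers predictions that depend on the agent's earlier actions. We set $r_\infty(0)=0$ and $r_\infty(\rho)=\infty$ for $\rho>0$, so that the regret bound also holds for $\theta=\infty$.

Unlike [1, Theorem 4.2], the regret bound involves neither the horizon nor the size of $\mathcal X$.

To compare the competitive ratios, put $\sigma=\kappa+\lambda+\theta$. The bound of [1, Theorem 4.1] is $1+1/\sigma+\theta e^2$ when $\alpha=\beta$, and it is larger when $\alpha<\beta$. This expression exceeds our bound by

$$
\frac{\theta\,\bigl(1-e\sqrt{\sigma^2+\kappa}\bigr)^2}{\sigma(2\sigma-\kappa)}.
$$

Hence, for $\theta>0$, our bound is strictly smaller at all but at most one error level.

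### 3.2 Limitations

As $\theta$ grows, the value $r_\theta(0)=1/(\kappa+2\theta)$ strictly decreases, while the coefficient $\theta^2/(\kappa+2\theta)$ of $e^2$ strictly increases. Thus any two of the curves $r_\theta$ cross, and choosing $\theta$ favors some error levels over others. One would like a calibrator that combines the advantages of two different choices, at least in part.

## 4 Fixed Trust Dominates Every Calibrator

In this section, we show that the limitation above belongs to the problem and not to the rule (1).

### 4.1 Regret

For $T\ge2$, define

$$
\eta_T=\frac{4T}{\sum_{t=1}^{T-1}\bigl((1+\kappa)^t-(1+\kappa)^{-t}\bigr)^2},
$$

which tends to zero exponentially fast in $T$.

**Theorem 4.1 (Complete class).** *For every calibrator $A$, there is a $\theta\in[0,\infty]$ such that*

$$
\mathrm{Reg}_\rho(A)\ge r_\theta(\rho)\qquad\text{for all }\rho\ge0.
$$

*Likewise, for every $A$ and every $T\ge2$, there is a $\theta$ such that $(1+\eta_T)\,\mathrm{Reg}^T_\rho(A)\ge r_\theta(\rho)$ for all $\rho\ge0$.*

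The proof is in Appendices B and C. The order of the quantifiers is the main point: $\theta$ depends on $A$ but not on $\rho$.

Together with Theorem 3.1, this shows that a function $g$ satisfies $\mathrm{Reg}_\rho(A)\le g(\rho)$ for some $A$ and all $\rho$ if and only if $g\ge r_\theta$ for some $\theta$. Since distinct curves cross, applying Theorem 4.1 to $R_\theta$ itself gives $\mathrm{Reg}_\rho(R_\theta)=r_\theta(\rho)$. The Pareto-optimal regret curves are therefore exactly the $r_\theta$.

### 4.2 Overview of the Proof

We construct two instances that agree until the last step. Their hitting costs confine the oracle to an interval that widens geometrically, and the last cost selects one of its two ends. The oracle follows the selected end throughout.

Placing the predictions off-center makes them accurate in one instance and inaccurate in the other. Tilting the hitting costs makes a prescribed path between the two ends optimal against a random choice of the end. With suitable parameters, this forces every calibrator to reach $r_\theta$ at one of the two error levels.

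Consequently, each $\theta$ has a *pivot* error level such that no calibrator falls below $r_\theta$ on both sides of the pivot. Suppose that a calibrator fell below every $r_\theta$ somewhere. It would do so to the left of the pivot for $\theta=0$, and to the right for large $\theta$. These two possibilities would split the interval of trust parameters into two disjoint, non-empty open sets, which is impossible.

### 4.3 The Price of an Unknown Error

Theorem 4.1 reduces any optimization over regret curves to a search over one number. As an example, we compute the exact loss from knowing only a range for $\rho$.

**Corollary 4.2.** *Let $0<\rho_1\le\rho_2\le2\beta/m^2$, let $e_i=\sqrt{\beta\rho_i/2}$, and let $k=(2/e_1-\kappa)/(2/e_2-\kappa)$. Then*

$$
\min_A\ \max_{\rho_1\le\rho\le\rho_2}\ \frac{\mathrm{Reg}_\rho(A)}{\min_{A'}\mathrm{Reg}_\rho(A')}
=\frac{(1+\sqrt k)^2}{4\sqrt k}\ \ge\ \frac14\Bigl(\frac{\rho_2}{\rho_1}\Bigr)^{1/4}.
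$$

The proof is in Appendix D. The loss is polynomial in the uncertainty about $\rho$, and tuning the trust online does not reduce it.

### 4.4 Competitive Ratio

For the competitive ratio, the tilt in our instances also raises the oracle's cost, which appears in the denominator. This leads to a small loss.

**Theorem 4.3.** *For every calibrator $A$, there is a $\theta\in[0,\infty]$ such that*

$$
\mathrm{CR}_\rho(\bar R_\theta)-1\le\min\Bigl\{\frac32,\ \mathrm{CR}_0(A)\Bigr\}\cdot\bigl(\mathrm{CR}_\rho(A)-1\bigr)\qquad\text{for all }\rho\ge0.
$$

*For a fixed $T\ge2$, the same statement holds with $\mathrm{CR}^T_\rho(A)$ and the factor $\frac32(1+\eta_T)$.*

The proof is in Appendix C. For example, suppose that $A$ is $1.01$-competitive under perfect predictions. Then one setting of MLA-ROBD has an excess ratio at most one percent above that of $A$ at every error level. We do not know whether the factor can be replaced by 1.

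### 4.5 Scope

Two variants of Theorem 4.1 follow from the same proof (Appendix C.3).

**Additive constants.** If $\mathcal X=\mathbb R^d$, a regret guarantee $g(\rho)L+C(\rho,T)$, with $g$ non-negative and non-decreasing, still forces $g\ge r_\theta$ for some $\theta$.

**Quadratic costs.** The regret bound of Theorem 3.1 holds against every comparator with switching cost at most $L$ and squared prediction error at most $\rho L$. For this stronger form of guarantee, Theorem 4.1 holds even when all hitting costs have the form $\frac m2\|x-y_t\|^2$.

Our results concern scale-free worst-case guarantees. They do not rule out gains from adaptation on average, or on a bounded action set when additive terms are allowed.

## 5 Calibration with Predicted Future Actions

An ML model can also predict future actions. Suppose that $\tilde x_{t+1}$ is available at step $t$, while the hitting costs are revealed as before. For $\theta\in[0,1]$ and $t<T$, we use rule (1) with $\tilde x_{t+1}$ in place of $\tilde x_t$. At step $T$, we minimize $f_T(x)+c(x,x_{T-1})$.

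We call this rule $R_\theta^+$ when $\lambda=0$. We call it $\bar R_\theta^+$ when $\lambda\ge0$ solves $\lambda(\kappa+\lambda+\theta)=\kappa(1-\theta)$.

**Theorem 5.1.** *For all $\theta\in[0,1]$ and $\rho\ge0$,*

$$
\mathrm{Reg}_\rho(R^+_\theta)\le r_\theta^+(\rho):=\frac{(1-\theta+\theta e)^2}{\kappa+2\theta},
\qquad
\mathrm{CR}_\rho(\bar R^+_\theta)\le1+\frac{\bigl(\sqrt{(1-\theta)^2+\lambda^2/\kappa}+\theta e\bigr)^2}{\kappa+2\lambda+2\theta}.
$$

*Conversely, let $A$ be any calibrator that receives all of $\tilde x_1,\dots,\tilde x_T$ before its first step. Then there are $\theta,\theta'\in[0,1]$ such that, for all $\rho\ge0$,*

$$
\mathrm{Reg}_\rho(A)\ge r^+_\theta(\rho)
\qquad\text{and}\qquad
\mathrm{CR}_\rho(\bar R^+_{\theta'})-1\le\tfrac32\bigl(\mathrm{CR}_\rho(A)-1\bigr).
$$

The upper bounds are proved in Appendix A and the converse in Appendix C.

The first step of lookahead changes what is possible. Without it, Theorem 4.1 shows that zero regret at $\rho=0$ forces an infinite curve at every $\rho>0$. With it, the choice $\theta=1$ gives

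$$
\mathrm{Reg}_\rho(R_1^+)\le\frac{\beta^2\rho}{2(m+2\beta)},\qquad
\mathrm{CR}_\rho(R_1^+)\le1+\frac{\beta^2\rho}{2(m+2\beta)},
$$

with no smoothness assumption on the hitting costs. Further lookahead in the predictions leaves the set of achievable regret curves unchanged. By contrast, exact lookahead in smooth, strongly convex hitting costs reduces regret exponentially in the window length [5].

## 6 Case Study: Datacenter Demand Response

We evaluate the bounds at the parameters of the datacenter study in [1], namely $m=1$ and $\alpha=\beta=10$, with default trust $\theta=0.5$. The table lists rounded upper bounds on the competitive ratio. They are computed from the formulas and involve no simulation.

| Bound | $\rho=0$ | $\rho=0.2$ | $\rho=1.8$ | $\rho=5$ |
|---|---|---|---|---|
| [1, Theorem 4.1], $\theta=0.5$ | 2.36 | 2.86 | 6.86 | 14.86 |
| Theorem 3.1, $\theta=0.5$ | 1.86 | 2.84 | 5.88 | 10.39 |
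| Theorem 5.1, $\theta=0.5$ | 1.24 | 1.89 | 4.37 | 8.46 |
| Theorem 5.1, $\theta=1$ | 1.00 | 1.48 | 5.29 | 12.90 |

The last two rows assume that the same error is achieved one step earlier, which is a harder learning task. The fixed-horizon lower bounds are already informative for short episodes, since $\eta_{24}<0.24$ and $\eta_{48}<0.005$.

## 7 Related Works

Goel et al. [2] introduced R-OBD and proved its optimality without predictions. Their lower bound presents a long run of mild costs followed by one steep cost, and our instances build on that idea. The widening interval, the off-center predictions and the tilt are what allow us to test two error levels at once. The rule (1) and the error measures are from [1]. Our upper bound refines the potential arguments of [1, 2] by retaining the distances from $x_t$ to $v_t$ and $\tilde x_t$.

The closest lower bound is due to Rutten et al. [3, Appendix A]. They show that squared switching costs do not permit both bounded robustness and non-trivial consistency. This relates the two ends of the curve, whereas our theorems constrain all of it. Li et al. [6] obtain robustness by projecting predictions onto a set determined by an expert algorithm. Action predictions with metric switching costs are studied in [3, 7, 8].

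Other work adapts trust under different criteria. In linear quadratic control, Li et al. [9] tune a trust parameter online, with a bound that depends on the variation of the disturbances and predictions. Zhang et al. [10] aggregate two experts under squared switching costs on a bounded domain, at an additive cost. Neither guarantee is of the type covered by our theorems.

Angelopoulos et al. [11] proposed specifying a whole performance profile over error levels, and they decide its feasibility for one-way trading. Koolen [12] characterizes the achievable regret vectors for two experts. We take the same viewpoint, and find that in our setting the optimal curves form a one-parameter family. Two-point arguments against adaptation are classical in statistics [13]. Finally, $R_1^+$ is one sweep of block coordinate minimization started from the predictions, an update used with lookahead in the hitting costs in [14].

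## 8 Conclusion

We asked which guarantees are lost by using a hand-designed calibrator with fixed trust. For normalized $L$-constrained regret, none are: MLA-ROBD realizes every Pareto-optimal curve. For the competitive ratio, the loss is at most a factor of $3/2$ on the excess, and the exact optimal curves remain open. Better regret curves require more information, and one step of lookahead in the predictions provides the full benefit of a predicted trajectory.

# Appendix

## A Proof of Theorem 3.1 and the Upper Bounds in Theorem 5.1

In this section, $\langle a,b\rangle=a^\top Qb$ and $|a|^2=\langle a,a\rangle$. Since $|a|^2\le\frac\beta2\|a\|^2$, the function $f_t-\kappa|\cdot|^2$ is convex.

**Lemma A.1.** *Let $\lambda_t,\theta_t\ge0$ and $p_t\in\mathbb R^d$. Suppose that $x_t$ minimizes*

$$
f_t(x)+|x-x_{t-1}|^2+\lambda_t|x-v_t|^2+\theta_t|x-p_t|^2
$$

*over $\mathcal X$. Then, for every $u\in\mathcal X^T$, with $u_0=x_0$ and $u_{T+1}=u_T$,*

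$$
\mathrm{cost}(x)-\mathrm{cost}(u)\le\sum_{t=1}^T\frac{|\zeta_t|^2}{\kappa+2\lambda_t+2\theta_t},
\qquad
\zeta_t=\lambda_t(v_t-u_t)+\theta_t(p_t-u_t)-(u_{t+1}-u_t).
$$

*Proof.* Let $\delta_t=x_t-u_t$, so that $\delta_0=0$. By strong convexity, the objective at $u_t$ exceeds its minimum by at least $(\kappa+1+\lambda_t+\theta_t)|\delta_t|^2$. Into this inequality we substitute the identities

$$
|u_t-a|^2-|x_t-a|^2=2\langle a-u_t,\delta_t\rangle-|\delta_t|^2\qquad(a=v_t,\ p_t),
$$

$$
|u_t-x_{t-1}|^2=|u_t-u_{t-1}|^2-2\langle u_t-u_{t-1},\delta_{t-1}\rangle+|\delta_{t-1}|^2.
$$

It follows that the cost of $x$ at step $t$ exceeds that of $u$ by at most

$$
2\langle\lambda_t(v_t-u_t)+\theta_t(p_t-u_t),\delta_t\rangle-2\langle u_t-u_{t-1},\delta_{t-1}\rangle+|\delta_{t-1}|^2-(\kappa+1+2\lambda_t+2\theta_t)|\delta_t|^2.
$$

Summing over $t$ and dropping $-|\delta_T|^2$ gives

$$
\mathrm{cost}(x)-\mathrm{cost}(u)\le\sum_{t=1}^T\Bigl[2\langle\zeta_t,\delta_t\rangle-(\kappa+2\lambda_t+2\theta_t)|\delta_t|^2\Bigr].
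$$

Maximizing each term over $\delta_t$ proves the lemma. ∎

Let $S$ and $H$ be the total switching and hitting costs of $u$, and let $E=\sum_t\|\tilde x_t-u_t\|^2$. Since $f_t(u_t)\ge f_t(v_t)+\kappa|u_t-v_t|^2$ and $f_t(v_t)\ge0$, we have $\sum_t|v_t-u_t|^2\le H/\kappa$.

Set $h=0$ for rule (1) and $h=1$ for the rule of Section 5. In the latter case, $\zeta_T=0$, and for $t<T$,

$$
\zeta_t=\lambda(v_t-u_t)+\theta(\tilde x_{t+1}-u_{t+1})-(1-\theta)(u_{t+1}-u_t).
$$

In both cases, Minkowski's inequality yields

$$
\mathrm{cost}(x)-\mathrm{cost}(u)\le\frac{\Bigl((1-h\theta)\sqrt S+\lambda\sqrt{H/\kappa}+\theta\sqrt{\beta E/2}\Bigr)^2}{\kappa+2\lambda+2\theta}.
$$

The regret bounds follow with $\lambda=0$, $S\le L$ and $E\le\rho L$. The competitive ratio bounds follow with $u=x^*$, $E\le\rho(S+H)$, and the Cauchy–Schwarz inequality

$$
(1-h\theta)\sqrt S+\lambda\sqrt{H/\kappa}\le\sqrt{(1-h\theta)^2+\lambda^2/\kappa}\,\sqrt{S+H}.\qquad∎
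$$

## B A Pair of Hard Instances

### B.1 Reduction to the Real Line

We construct scalar instances with $z_0=0$, switching cost $(z-z')^2$, and hitting costs $\phi_t\ge0$ such that $\phi_t(z)-\kappa z^2$ is convex.

To embed such an instance, take an interior point $x_0$ of $\mathcal X$, a unit eigenvector $q$ of $Q$ with eigenvalue $\beta/2$, and a scale $\epsilon>0$. Write $x=x_0+\epsilon zq+x^\perp$ with $x^\perp\perp q$, and set

$$
f_t(x)=\tfrac{\beta\epsilon^2}{2}\phi_t(z)+\tfrac m2\|x^\perp\|^2.
$$

This function is $m$-strongly convex. The cost of any path is at least $\beta\epsilon^2/2$ times the scalar cost of its $z$-coordinate, with equality on the line $x^\perp=0$. For small $\epsilon$, the predictions and oracle paths below lie in $\mathcal X$.

Let $Z$ denote the scalar value of $L$ or of the optimal cost. The error conditions of Definitions 1 and 2 then say that the scalar squared error is at most $e^2Z$.

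### B.2 Construction

Fix $\sigma\ge\kappa$ and $T=n+1\ge2$. Put

$$
\gamma=1+\sigma,\qquad M=\frac{\sigma^2}{\gamma},\qquad D_t=\gamma^t-\gamma^{-t},\qquad N=\sum_{t=1}^nD_t^2,\qquad N'=\frac1{\sigma^2}\sum_{t=1}^T(D_t-D_{t-1})^2.
$$

Then $D_0=0$ and $D_{t+1}-2D_t+D_{t-1}=MD_t$. We will use three facts.

First, $(D_{t+1}-D_t)/\sigma=\gamma^t+\gamma^{-t-1}$, whose square lies between $D_t^2$ and $D_t^2+4$. Summing over $t=0,\dots,n$ and using $\gamma\ge1+\kappa$ gives

$$
N\le N'\le N+4T\le(1+\eta_T)N. \tag{2}
$$

Second, summation by parts gives

$$
\sum_{t=1}^n(D_t-D_{t-1})^2+D_n^2=D_nD_T-MN. \tag{3}
$$

Third, $D_{t+1}-D_{t-1}=(\gamma-\gamma^{-1})(\gamma^t+\gamma^{-t})\ge(\gamma-\gamma^{-1})D_t$. Multiplying by $D_t$ and summing gives

$$
D_nD_T\ge(\gamma-\gamma^{-1})N=(2\sigma-M)N. \tag{4}
$$

Now fix numbers $\nu_2<0\le\xi<\nu_1$, a number $p\in[\nu_2,\nu_1]$, and constants $C_1,C_2\ge0$. For $t\le n$, both instances have the prediction $pD_t$ and the hitting cost

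$$
\phi_t(z)=g_t(z)-\min_{I_t}g_t+K\operatorname{dist}(z,I_t),
$$

where

$$
g_t(z)=\kappa z^2+2(M-\kappa)\xi D_tz,\qquad I_t=[\nu_2D_t,\ \nu_1D_t].
$$

Instance $i\in\{1,2\}$ ends with the hitting cost

$$
\phi_T^i(z)=\kappa(z-\nu_iD_T)^2+K|z-\nu_iD_T|+C_i.
$$

The constant $K$ is finite and common to both instances. If $K\ge\max_t\max_{I_t}|g_t'|$, all hitting costs are non-negative.

The last prediction depends on the model. In the model of Section 2 ($h=0$), it is $\nu_iD_T$. When all predictions are revealed at the start ($h=1$), it is $pD_T$. In either model, the calibrator has the same information in both instances through step $n$. We write $\chi=1+h\sigma$.

**Lemma B.1.** *For all sufficiently large $K$, the following hold.*

*(a) The path $\nu_iD$ has switching cost $\sigma^2\nu_i^2N'$ and squared prediction error at most $\chi^2(p-\nu_i)^2N'$.*

*(b) This path is the $L$-constrained optimum of instance $i$ for $L=\sigma^2\nu_i^2N'$.*

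*(c) If $M\ge\kappa$, it is also the offline optimum, and*

$$
\mathrm{cost}(\nu_1D)\le N'\bigl[(\sigma^2+\kappa)\nu_1^2+2(M-\kappa)\xi(\nu_1-\nu_2)\bigr]+C_1,
$$

$$
\mathrm{cost}(\nu_2D)\le N'(\sigma^2+\kappa)\nu_2^2+C_2.
$$

*(d) For every calibrator $A$, there is an $i$ such that, on instance $i$,*

$$
\mathrm{cost}(A)-\mathrm{cost}(\nu_iD)\ge\frac{(2\sigma-\kappa)(\nu_i-\xi)^2N'}{1+\eta_T}.
$$

*Proof.* (a) The switching cost follows from the definition of $N'$. For $h=0$, the error is $(p-\nu_i)^2N$, and $N\le N'$. For $h=1$, the error is $(p-\nu_i)^2\sum_{t\le T}D_t^2$. Writing $D_t=D_{t-1}+(D_t-D_{t-1})$ gives

$$
\Bigl(\sum_{t\le T}D_t^2\Bigr)^{1/2}\le\sqrt N+\sigma\sqrt{N'}\le(1+\sigma)\sqrt{N'}.
$$

(b) For $\Lambda\ge1$, consider the total hitting cost plus $\Lambda$ times the total switching cost. This is a convex quadratic plus a separable convex function, so optimality can be checked coordinate by coordinate. At the path $\nu_iD$, the condition for $t\le n$ is

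$$
2D_t\bigl[(\Lambda-1)M\nu_i+(M-\kappa)(\nu_i-\xi)\bigr]\in
\begin{cases}[0,K],&i=1,\\ [-K,0],&i=2.\end{cases}
$$

The condition for $t=T$ is $2\Lambda|\nu_i|(D_T-D_n)\le K$.

Since $\nu_2<0<\nu_1$, the signs are correct for a large $\Lambda$. All conditions then hold for large $K$. A path with switching cost $S\le L$ therefore has total cost at least $\mathrm{cost}(\nu_iD)+(\Lambda-1)(L-S)$, which proves (b).

(c) If $M\ge\kappa$, the signs are already correct for $\Lambda=1$, so $\nu_iD$ is the offline optimum. Moreover, $\min_{I_t}g_t\ge2(M-\kappa)\xi\nu_2D_t^2$. Hence

$$
\phi_t(\nu_iD_t)\le D_t^2\bigl[\kappa\nu_i^2+2(M-\kappa)\xi(\nu_i-\nu_2)\bigr]\qquad(t\le n).
$$

Summing over $t$, and using (a) and $N\le N'$, gives the stated bounds.

(d) Choose $\pi_1,\pi_2>0$ with $\pi_1+\pi_2=1$ and $\pi_1\nu_1+\pi_2\nu_2=\xi$. Consider the convex function

$$
J(z_1,\dots,z_n,z_T^1,z_T^2)=\sum_{i=1}^2\pi_i\,\mathrm{cost}_i(z_1,\dots,z_n,z_T^i),
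$$

where $\mathrm{cost}_i$ is the total cost on instance $i$. We claim that $J$ is minimized at $z_t=\xi D_t$ and $z_T^i=\nu_iD_T$.

At this point, $\sum_i\pi_iz_T^i=\xi D_T$, and $z_t$ is interior to $I_t$. For every $t\le n$, the derivative in $z_t$ is therefore $g_t'(\xi D_t)-2M\xi D_t=0$. The condition in $z_T^i$ is $2|\nu_iD_T-\xi D_n|\le K$, which holds for large $K$. This proves the claim.

The first $n$ actions of $A$ have the same distribution in both instances. Hence the $\pi$-average of its two expected costs is at least $\min J$. For some $i$, the calibrator thus pays at least as much as the path $(\xi D_1,\dots,\xi D_n,\nu_iD_T)$.

This path differs from $\nu_iD$ by $(\xi-\nu_i)(D_1,\dots,D_n,0)$, and the cost is quadratic on the segment between them. Expanding at $\nu_iD$, the first-order term is

$$
\sum_{t=1}^n\bigl[g_t'(\nu_iD_t)-2M\nu_iD_t\bigr](\xi-\nu_i)D_t=2(M-\kappa)N(\xi-\nu_i)^2.
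$$

By (3), the second-order term is $(\kappa N+D_nD_T-MN)(\xi-\nu_i)^2$. By (4), their sum satisfies

$$
\bigl[(M-\kappa)N+D_nD_T\bigr](\xi-\nu_i)^2\ge(2\sigma-\kappa)N(\xi-\nu_i)^2.
$$

Applying (2) completes the proof. ∎

## C Proof of Theorems 4.1 and 4.3 and the Converse in Theorem 5.1

We treat all cases together. Let $j=0$ for regret and $j=1$ for the competitive ratio. Let $F(e)$ be $\mathrm{Reg}_\rho(A)$ or $\mathrm{CR}_\rho(A)-1$, respectively, and let $F^T$ be its restriction to horizon $T$.

Let $\Theta=[0,\infty)$ if $h=0$, and let $\Theta=[0,1]$ if $h=1$. For $\theta\in\Theta$, let $\lambda\ge0$ solve $\lambda(\kappa+\lambda+\theta)=j\kappa(1-h\theta)$. Put $\sigma=\kappa+\lambda+\theta$, take $\gamma$, $M$ and $\chi$ from Appendix B, and define

$$
W=2\sigma-\kappa,\qquad s=\sqrt{\sigma^2+j\kappa},\qquad w=\frac{\theta\chi}{W},\qquad\tau=\sqrt{1+\frac j{2\gamma}}.
$$

From $\lambda\sigma=j\kappa(1-h\theta)$ we obtain

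$$
\sqrt{(1-h\theta)^2+\lambda^2/\kappa}=\frac{(1-h\theta)s}{\sigma},
\qquad
\frac{(1-h\theta)s^2}{\sigma}=W-\theta\chi.
$$

Thus $w\in[0,1]$, with $w=1$ only when $h=\theta=1$. In all four cases, the upper bound of Appendix A on the regret or the excess ratio equals

$$
B_\theta(e)=\frac W{s^2}\Bigl(1-w+w\,\frac{se}{\chi}\Bigr)^2.
$$

If $j=1$, or if $h=\theta=1$, then $\sigma^2-\kappa\gamma=\theta(\sigma-h\kappa)\ge0$. In these cases $M\ge\kappa$.

Finally, define the pivot

$$
e_\theta=\frac\chi s\quad\text{if }j=0,\qquad\qquad e_\theta=\frac\chi s\cdot\frac{1-w}{\tau-w}\quad\text{if }j=1.
$$

All these quantities are continuous in $\theta\in\Theta$.

### C.1 Two Error Levels

**Lemma C.1.** *Let $T\ge2$, $\theta\in\Theta$ and $0\le e_1\le e_\theta\le e_2$. Then*

$$
(1+\eta_T)\,\tau^2F^T(e_i)\ge B_\theta(e_i)
$$

*for at least one $i\in\{1,2\}$. If $w=1$, this holds for $i=1$.*

*Proof.* Write $Y_i=se_i/\chi$. Suppose first that $w<1$, and put $P=(\tau-w)/(1-w)\ge\tau$. The hypothesis reads $Y_1\le1/P\le Y_2$. If one of the $Y_i$ equals $1/P$, it suffices to treat the pair in which both do. We can therefore choose $a_1,a_2>0$ with

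$$
a_1+a_2=P,\qquad a_1Y_1+a_2Y_2=1.
$$

The positive numbers $b_i=a_i(1-w+wY_i)/\tau$ then sum to 1. We apply Lemma B.1 with

$$
\xi=\max\{b_2-a_2,0\},\qquad\nu_1=\xi+b_1,\qquad\nu_2=\xi-b_2,\qquad p=\nu_1-a_1Y_1.
$$

These choices give

$$
\nu_1-\nu_2=1,\qquad\nu_2=-\min\{a_2,b_2\}<0,\qquad|\nu_i-\xi|=b_i,\qquad|p-\nu_i|=a_iY_i.
$$

We next show that the denominator of the metric on instance $i$ can be made equal to $Z_i=s^2a_i^2N'$, with $\nu_iD$ as the oracle.

*Regret.* Here $s=\sigma$, $P=\tau=1$ and $Y_2\ge1$, so $b_2\ge a_2$. Hence $\nu_2=-a_2$ and $\nu_1=a_1$. Lemma B.1(b) applies with $L=Z_i$.

*Competitive ratio.* By Lemma B.1(c), the path $\nu_iD$ is the offline optimum. It suffices to show that its cost is at most $Z_i$ when $C_i=0$, since we can then raise $C_i$ to obtain equality. For $i=2$, this follows from $|\nu_2|\le a_2$. For $i=1$, since $M-\kappa\le s^2/\gamma$, it suffices to prove

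$$
\nu_1^2+2\xi/\gamma\le a_1^2. \tag{5}
$$

If $\xi=0$, then $\nu_1=b_1\le a_1$ because $Y_1\le1\le\tau$, and (5) holds.

If $\xi>0$, then $\nu_1=1-a_2\in(0,1)$ and $a_1=\nu_1+P-1$. Using $a_2Y_2\le1$ and $\tau\ge1$, we get

$$
\xi=b_2-a_2\le(1-w)a_2+w-a_2=w\nu_1.
$$

Also, $P-1=(\tau-1)/(1-w)$, $P\ge\tau$ and $4w(1-w)\le1$, so

$$
P^2-1\ge\frac{\tau^2-1}{1-w}=\frac1{2\gamma(1-w)}\ge\frac{2w}{\gamma}.
$$

Combining these gives

$$
a_1^2-\nu_1^2=(P-1)(2\nu_1+P-1)\ge(P^2-1)\nu_1\ge2\xi/\gamma,
$$

which proves (5).

For either metric, Lemma B.1(a) bounds the error on instance $i$ by $\chi^2a_i^2Y_i^2N'=e_i^2Z_i$. Thus instance $i$ counts toward $F^T(e_i)$. By Lemma B.1(d), for some $i$,

$$
(1+\eta_T)F^T(e_i)\ge\frac{Wb_i^2N'}{Z_i}=\frac{B_\theta(e_i)}{\tau^2}.
$$

It remains to treat $w=1$. If $e_1=0$, then $B_\theta(e_1)=0$ and there is nothing to prove. This covers $j=1$, where $e_\theta=0$.

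Otherwise $j=0$ and $0<Y_1\le1$. Take $\nu_1=-\nu_2=Y_1$, $p=\xi=0$ and $L=\sigma^2N'$. Since $M\ge\kappa$, each path $\nu_iD$ is the offline optimum. Its switching cost is at most $L$, so it is also the $L$-constrained optimum. Both instances have error at most $e_1^2L$. Lemma B.1(d) now gives $(1+\eta_T)F^T(e_1)\ge WY_1^2/\sigma^2=B_\theta(e_1)$. ∎

### C.2 One Trust Parameter for All Error Levels

Let $G=F$ for the statements over all horizons, and let $G=(1+\eta_T)F^T$ for those at a fixed horizon. Say that $e$ *violates* $\theta$ if $\tau^2G(e)<B_\theta(e)$. Define

$$
U_-=\{\theta\in\Theta:\text{ some }e\le e_\theta\text{ violates }\theta\},\qquad
U_+=\{\theta\in\Theta:\text{ some }e\ge e_\theta\text{ violates }\theta\}.
$$

By Lemma C.1, these sets are disjoint, and $1\notin U_-$ when $h=1$. For $G=F$, we apply the lemma with a sufficiently large $T$, using $F^T\le F$, $\eta_T\to0$ and the strictness of violations.

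In particular, $e_\theta$ never violates $\theta$. Every violating point is thus strictly on one side of the pivot. By continuity in $\theta$, both sets are relatively open in $\Theta$.

Suppose that every $\theta\in\Theta$ is violated by some point. Since $B_0$ is constant and $G$ is non-decreasing, $e=0$ violates $\theta=0$. Hence $0\in U_-$. As $\Theta$ is connected, it follows that $U_-=\Theta$ and $U_+=\emptyset$.

For $h=1$, this contradicts $1\notin U_-$.

For $h=0$, we have $\lambda\le1$. As $\theta\to\infty$, we get $e_\theta\le1/\sigma\to0$, and $B_\theta(e)\ge\theta^2e^2/W\to\infty$ for each $e>0$. Therefore $U_+=\emptyset$ forces $G(e)=\infty$ for all $e>0$. In that case, Theorems 4.1 and 4.3 hold with $\theta=\infty$.

In every other case, some $\theta\in\Theta$ satisfies

$$
B_\theta(e)\le\tau^2G(e)\qquad\text{for all }e\ge0. \tag{6}
$$

For regret, $\tau=1$. For the competitive ratio, $\tau^2\le3/2$. Together with Appendix A, this proves Theorem 4.1, the converse in Theorem 5.1, and the factor $3/2$ in Theorem 4.3.

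For the other factor in Theorem 4.3, take $h=0$, $j=1$, $G=F$ and $e=0$ in (6). Since $B_\theta(0)\ge1/W\ge1/(2\sigma)$,

$$
\mathrm{CR}_0(A)-1\ge\frac1{2\sigma\tau^2}=\frac1{2\sigma+\sigma/\gamma}\ge\frac1{2\gamma}=\tau^2-1.
$$

Hence $\tau^2\le\mathrm{CR}_0(A)$. ∎

### C.3 The Variants in Section 4.5

If $\mathcal X=\mathbb R^d$, we may let $\epsilon\to\infty$ in Appendix B.1. The additive term divided by $L$ then tends to zero. So Lemma C.1 holds with $g$, viewed as a function of $e$, in place of $F^T$. The argument of Appendix C.2 applies unchanged.

For quadratic costs, take $\phi_t=g_t-\min_{\mathbb R}g_t$ for $t\le n$. Take $\phi_T^i(z)=\kappa(z-y_i)^2$, where

$$
\kappa(y_i-\nu_iD_T)=\nu_iD_T-\xi D_n.
$$

The function $J$ has the same minimizer as before. The last hitting cost still cancels, because the two compared paths end at the same point. Thus Lemma B.1(a) and (d) remain valid. Parts (b) and (c) are not needed, since the guarantee covers the comparator $\nu_iD$ whether or not it is optimal. ∎

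## D Proof of Corollary 4.2

By Theorems 3.1 and 4.1, both minima may be restricted to the curves $r_\theta$. Put $W=\kappa+2\theta$ and $\omega=2/e-\kappa$. The assumption $\rho\le2\beta/m^2$ gives $\omega\ge\kappa$. Since $1+\theta e=e(W+\omega)/2$,

$$
r_\theta(\rho)=e^2\omega\cdot\frac{(W+\omega)^2}{4W\omega}.
$$

The last factor equals 1 at $W=\omega$ and increases with $|\log(W/\omega)|$. It is therefore the ratio in the corollary.

As $\rho$ ranges over $[\rho_1,\rho_2]$, the value $\omega$ ranges over an interval whose endpoints have ratio $k$. The best $W$ is their geometric mean, which gives the value $(1+\sqrt k)^2/(4\sqrt k)$. This value is at least $\sqrt k/4$, and $k\ge e_2/e_1=\sqrt{\rho_2/\rho_1}$. ∎
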